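\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\idle}{\mathrm{idle}}
\newcommand{\pib}{\pi^{\mathrm{b}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

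\title{Semi-Infinitely Constrained Markov Decision Processes with Point Measurements:
Lower Bounds and Near-Optimal Safe Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-infinitely constrained Markov decision process (SICMDP) has one constraint for each point of
a set $Y\subset\R^m$. Zhang, Peng, Yang and Zhang proved sample complexity bounds that do not depend
on $Y$, assuming that the costs are known. We determine what is possible when the costs must be
measured. In each episode the learner observes the cost, with noise, at one point of its choice, and
the policy of every episode must satisfy all the constraints. Suppose there are $S$ states, $A$
actions and $K$ episodes, the costs are $\alpha$-H\"older on $Y$, and a baseline policy has slack
$\zeta$. We show that the minimax regret is $\zeta^{-1}(\sqrt{SAK}+K^{1-\beta})$ with
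$\beta=\alpha/(2\alpha+m)$, up to logarithmic and horizon factors. Thus the continuum makes the
problem statistically harder, but its price does not grow with the numbers of states and actions.
Two natural classes of algorithms cannot attain this rate. Choosing the measurement points in advance
multiplies the second term by at least $(SA)^\beta$, and certifying safety through confidence bands
for individual state-action pairs multiplies it by at least $S^\beta$. The rate is attained by a
policy optimization algorithm that estimates differences between its own iterates along a dyadic tree.
\end{abstract}

\section{Introduction}

Many constraints in sequential decision-making must hold at every point of a region. Pollution, for
instance, must stay below a limit everywhere in a bay. Zhang, Peng, Yang and Zhang \cite{ZPYZ}
introduced semi-infinitely constrained Markov decision processes (SICMDPs) to model such problems.
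They gave a model-based algorithm, SI-CRL, and a policy optimization algorithm, SI-CPO. Their sample
complexity bound for SI-CRL does not involve the index set $Y$ of the constraints. They conclude that
the constraints add no statistical difficulty, and explain that this rests on the costs being known
\cite[Remark~3]{ZPYZ}.

However, a pollution field usually has to be measured, and an instrument reports on one place at a
time. We ask how much of that conclusion survives. Our learner knows neither the dynamics nor the
costs. It takes readings at one location $y\in Y$ per episode, and it must respect the constraints at
all locations in all episodes. With $S$ states, $A$ actions and a grid of $n$ locations there are at
least $SAn$ unknown costs, so one might expect the size of the process and the size of the grid to
multiply.

We prove that they do multiply for two natural classes of algorithms, whereas for the best algorithm
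they only add. Table~\ref{tab} states the results as the number of episodes needed to bring the
average regret down to $\epsilon$. For Lipschitz costs on a planar region, the optimal number is
$SA\epsilon^{-2}+\epsilon^{-4}$. A monitoring schedule drawn up in advance needs $SA\epsilon^{-4}$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Safe algorithms & Episodes & Result\\
\midrule
All & $\Omega(SA\epsilon^{-2}+\epsilon^{-2-m/\alpha})$ & Theorem~\ref{thm:lower}\\
Locations chosen in advance & $\Omega(SA\,\epsilon^{-2-m/\alpha})$ & Theorem~\ref{thm:restricted}(a)\\
A confidence band for each state-action pair & $\Omega(S\,\epsilon^{-2-m/\alpha})$ & Theorem~\ref{thm:restricted}(b)\\
SI-TPO (Section~\ref{sec:alg}) & $\widetilde O(SA\epsilon^{-2}+\epsilon^{-2-m/\alpha})$ & Corollary~\ref{cor:holder}\\
\bottomrule
\end{tabular}
\caption{Costs are $\alpha$-H\"older on $[0,1]^m$. The horizon and the slack of the baseline are
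fixed, and $\widetilde O$ hides logarithmic factors.}
\label{tab}
\end{table}

The main technical work is to show that the first lower bound cannot be raised. Like SI-CPO, our
algorithm repeatedly finds the most violated constraint and takes a policy step against it. One
accurate evaluation of one policy on all of $Y$ already costs about $\epsilon^{-2-m/\alpha}$ episodes,
so we cannot afford a new one at each step. We prove that the iterates move slowly: their
\emph{squared} Hellinger distance grows only linearly with the time between them. As a result, all
the iterates together can be evaluated at nearly the cost of evaluating one.

Our bounds match in $S$, $A$, $K$ and $\zeta$ up to logarithms. They do not match in the horizon, and
Remark~\ref{rem:gap} states the gap.

\section{Related work}

Constrained MDPs are treated in \cite{Altman}, and their regret was studied in \cite{EMP}. For one
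constraint, near-optimal sample complexity is known with a generative model \cite{VYS} and with online
access \cite{LLY}. Those two results require feasibility only of the output. Safety in every episode,
given a baseline policy, was achieved in \cite{LZKKT,Bura,YLOL}. The last of these has regret
$\widetilde O(\zeta^{-1}H^{2.5}S\sqrt{AK})$ for horizon $H$. Mixing the current policy with the
baseline, as we do, is used in \cite{SCMG}; see also \cite{ZS}. In these works every cost is either
known or observed at every visited pair. We know of no earlier regret bound for safe learning with
point measurements. The safe algorithms above use pessimistic estimates of the cost of each pair, and
Theorem~\ref{thm:restricted}(b) shows that no refinement of such estimates reaches the optimal rate in
our model.

SI-CPO builds on cooperative stochastic approximation \cite{LZ,WHZ,XLL} and evaluates the constraints
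from fresh samples at each iteration. Luo et al.\ \cite{LUS} track a scalar constraint value in such a
method by variance reduction. Complexity that is additive in the numbers of rows and columns goes back
to sublinear algorithms for matrix games \cite{GK,CHW}. Those algorithms guarantee that the average
iterate is good. A safe learner needs a certificate for each policy before running it, and this is the
difficulty we address.

Our proofs borrow several ideas. The lower bounds use the change-of-measure arguments for finite and
continuum-armed bandits \cite{ACFS,Kleinberg}, and the factor $1/\zeta$ arises much as in \cite{VYS}.
The policy update is exponential weights at each state \cite{EKM}. Our action-value estimate combines
geometric resampling \cite{NB} with random truncation \cite{RG}, and its damping plays the role of the
exploration bonuses of \cite{LWL}. Telescoping estimators over several scales appear in
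\cite{Giles,DNPR,ZXG}. Using an earlier iterate as the comparator comes from last-iterate analyses of
stochastic gradient descent \cite{SZ,HLPR}. What we add is that this comparison controls the variance
of the telescoping estimator at every scale, even though the estimator steers the iterates.

\section{The SICMDP Model with Point Measurements}

We use the episodic form of the model; Remark~\ref{rem:discount} covers discounting. There are $S$
states, $A$ actions, a horizon $H$, an initial distribution and transition kernels $P_h$. A
\emph{pair} $x=(h,s,a)$ is a state and an action together with a step $h\in[H]$. The set $\cX$ of
pairs has size $N=HSA$. The reward is $r\colon\cX\to[0,1]$. For each \emph{location} $y\in Y=[0,1]^m$
there are a cost $c_y\colon\cX\to[0,1]$ and a threshold $u_y$, with $u_y$ continuous in $y$.

A policy is a Markov policy $\pi(a|h,s)$, or a finite mixture of Markov policies from which the learner
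draws one component at the start of the episode. Let $q^\pi(x)$ be the probability that the trajectory
$\xi=(x_1,\dots,x_H)$ contains $x$, and put $V^\pi_\ell=\sum_xq^\pi(x)\ell(x)$. The problem is
\[
\max_\pi\ V_r^\pi\quad\text{s.t.}\quad g(\pi):=\max_{y\in Y}\,(V^\pi_{c_y}-u_y)\le0 .
\]

\begin{assumption}\label{as:smooth}
Let $\alpha>0$ and $p=\lceil\alpha\rceil-1$. For each $x$, the function $y\mapsto c_y(x)$ is $p$ times
continuously differentiable, and its partial derivatives of order $p$ are $(\alpha-p)$-H\"older with
constant $1$ in $\|\cdot\|_\infty$.
\end{assumption}

\begin{assumption}\label{as:base}
The learner is given a policy $\pib$ and a number $\zeta\in(0,H]$ with $g(\pib)\le-\zeta$.
\end{assumption}

The case $\alpha=1$ is the Lipschitz condition on the costs in \cite{ZPYZ}. Assumption~\ref{as:base}
implies $u_y\ge0$, so $g\le H$. Every mixture has the same $q^\pi$ as some Markov policy
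\cite{Altman}. By compactness there is therefore an optimal Markov policy $\pi^*$, with value $V_r^*$.

The learner knows $r$, $u$, $\alpha$ and the number $K$ of episodes. Before episode $k$ it chooses a
policy $\Pi_k$ and a location $y_k$. It then observes the trajectory $\xi$ and \emph{readings}
$z=(z_1,\dots,z_H)\in[0,1]^H$. Given the past and $\xi$, the law of $z$ depends only on $(y_k,\xi)$,
and $z_h$ has mean $c_{y_k}(x_h)$. This law is part of the instance. Readings within an episode may
be dependent.

\begin{definition}
An algorithm is \emph{$\delta$-safe} if on every instance, with probability at least $1-\delta$, we
have $g(\Pi_k)\le0$ for all $k\le K$. Its regret is $\Reg_K=\E\sum_{k\le K}(V_r^*-V_r^{\Pi_k})_+$.
\end{definition}

\begin{example}[Discharge of sewage]
In the sewage problem of \cite{ZPYZ}, a policy switches between outfalls and $c_y(x)$ is the pollution
caused at $y\in[0,1]^2$. There the dispersion law is given by a formula. Here it is unknown, and one
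monitoring boat is sent each day to a place of the operator's choice.
\end{example}

\section{The Algorithm}\label{sec:alg}

We call the algorithm semi-infinitely constrained tracked policy optimization (SI-TPO). It produces
Markov policies $\pi_0,\pi_1,\dots$, where $\pi_0$ is uniform. Iteration $t$ evaluates $\pi_t$,
computes a \emph{certificate} $\bar g_t\in[0,H]$ intended to bound $g(\pi_t)$, and updates the policy
from a batch of $B_t$ trajectories. We write $B_{i:t}=B_i+\dots+B_{t-1}$.

\subsection{Grid, Parameters and Safe Queries}

\begin{definition}
An \emph{$(n,\Gamma,\rho)$-scheme}, where $\Gamma\ge1$, consists of points
$\bar y_1,\dots,\bar y_n\in Y$ and continuous functions $\phi_1,\dots,\phi_n$ on $Y$ such that, for all
$x$ and $y$,
\[
\sum_j|\phi_j(y)|\le\Gamma,\qquad \Big|c_y(x)-\sum_j\phi_j(y)c_{\bar y_j}(x)\Big|\le\rho .
\]
\end{definition}

Piecewise polynomial interpolation provides such schemes (Lemma~\ref{lem:interp}). If $K<N+n$, the
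algorithm runs $\pib$ throughout. Otherwise let $T$ be the least power of two with $T\ge K$, and set
\[
\Lambda=\Big\lceil20\log\frac{2K}{\delta}\Big\rceil,\quad
G=\Big\lceil\frac{\sqrt{(N+n)K}}{H}\Big\rceil,\quad M=\Lambda G,\quad
\eta=\frac1{2H^2M},\quad\kappa=\frac{\zeta}{4H}.
\]
To \emph{query} $\pi_t$ at $y$, the algorithm runs the mixture
\begin{equation}\label{eq:mix}
\frac{\zeta\,\pi_t+\bar g_t\,\pib}{\zeta+\bar g_t}
\end{equation}
with location $y$ until the component $\pi_t$ is drawn, and keeps the data of that last episode. By
convexity of $g$, the mixture is feasible whenever $\bar g_t\ge g(\pi_t)$. All interaction is through
queries.

\subsection{Policy Evaluation}\label{sec:eval}

A \emph{block} is an integer interval $I=[i2^l,(i+1)2^l)\subset[1,T)$ with $i\ge1$ and $l\ge0$. Let
$I^-=I-2^l$ be the preceding interval of the same length. If $i=1$, the block is a \emph{root}.
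Otherwise its \emph{parent} $J$ is the block of length $2|I|$ that contains it.

Block $I$ is processed at the start of iteration $\min I$, longer blocks first. We draw an index
uniformly from $I^-$ and call the corresponding iterate the \emph{anchor} $\pi_I$. An anchor is a past
iterate, so it already has a certificate. We then make $|I|$ independent queries, each at a uniformly
random grid point. Write $\pi(\xi)=\prod_h\pi(a_h|h,s_h)$.
\begin{itemize}
\item If $I$ is a root, each query is to $\pi_I$. We put $\omega(\xi)=1$ and $\bar\omega_I=1$.
\item If $I$ has parent $J$, each query is to $\pi_I$ or $\pi_J$ according to a fair coin. We put
\[
\omega(\xi)=2\,\frac{\pi_I(\xi)-\pi_J(\xi)}{\pi_I(\xi)+\pi_J(\xi)},\qquad
\bar\omega_I=\eta H^2B_{\min J^-:\,\min I}.
\]
\end{itemize}
A query at $\bar y_j$ with outcome $(\xi,z)$ yields the vector in $\R^n$ whose $j$th coordinate is
$n\,\omega(\xi)\sum_hz_h$ and whose other coordinates vanish. Let $\hat d_I$ be the average of these
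$|I|$ vectors, let $\hat v_I$ be the average of $\omega(\xi)^2$, and put
\[
\rad_I=2H\sqrt{\frac{n\Lambda\hat v_I}{|I|}}+\frac{3Hn\Lambda\bar\omega_I}{|I|}.
\]
For $t\ge1$, the estimate of $V^{\pi_t}_{c_y}$ and its error bound are
\begin{equation}\label{eq:est}
\widehat V_t(y)=\sum_j\phi_j(y)\sum_{I\ni t}\hat d_{I,j},\qquad
e_t=\Gamma\sum_{I\ni t}\rad_I+H\rho+\eta H^3B_{t-1}.
\end{equation}
We take $\widehat V_0=0$ and $e_0=H$. Finally, let $y^{(t)}$ maximize $\widehat V_t(y)-u_y$, let
$\hat g_t$ be the maximum, and set $\bar g_t=\min\{H,(\hat g_t+e_t)_+\}$. This maximization is the
inner-loop problem of SI-CPO. It uses no samples.

\subsection{Policy Update}\label{sec:update}

The trajectories collected for updates, together with $M$ initial ones, are called \emph{learning
trajectories}. Let $\tilde q_t(x)$ be the fraction of the last $M$ learning trajectories before
iteration $t$ that contain $x$. Define the damping factor
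\[
w_t(x)=\Big(1-\frac7{G\tilde q_t(x)}\Big)_+,
\]
with the convention $1/0=\infty$. Damping makes rarely visited pairs look cheap, which drives
exploration.

Draw $B_t\in[G]$ independently of the past, with $\PP(B_t\ge i)=1/i$ for $i\in[G]$. Query $\pi_t$ at
$y^{(t)}$ that many times. The loss of the iteration is
\[
\ell_t=\kappa(1-r)+\tfrac12\one\{\hat g_t>0\}\,c_{y^{(t)}}\in[0,1]^{\cX}.
\]
On each trajectory, let $\tilde\ell_h$ be $\ell_t(x_h)$ with the cost replaced by the reading $z_h$.
Compute the damped returns $R_H=\tilde\ell_H$ and $R_h=\tilde\ell_h+w_t(x_{h+1})R_{h+1}$. If
$x=(h,s,a)$ first appears in the $i$th trajectory of the batch, put $\widehat U_t(x)=iR_h$, using the
return of that trajectory. If $x$ does not appear, put $\widehat U_t(x)=0$. The update is
\begin{equation}\label{eq:update}
\pi_{t+1}(a|h,s)=\pi_t(a|h,s)\,e^{-\eta\widehat U_t(h,s,a)}/Z_t(h,s),
\end{equation}
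where $Z_t(h,s)$ is the normalizing constant.

\begin{algorithm}[htb]
\caption{SI-TPO (stopped once $K$ episodes have been run)}
\begin{algorithmic}
\STATE Compute $\bar g_0$. Query $\pi_0$ at $\bar y_1$ a total of $M$ times to get the initial learning trajectories.
\FOR{$t=0,\dots,T-1$}
\STATE For each block $I$ with $\min I=t$, longest first, draw $\pi_I$ and compute $\hat d_I$ and $\rad_I$.
\STATE Compute $\widehat V_t$, $e_t$, $y^{(t)}$, $\hat g_t$ and $\bar g_t$ as in Section~\ref{sec:eval}.
\STATE Draw $B_t$, make $B_t$ queries to $\pi_t$ at $y^{(t)}$, and compute $\pi_{t+1}$ by \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

Throughout, $\beta=\alpha/(2\alpha+m)$, so $0<\beta<1/2$.

\subsection{Lower Bounds}\label{sec:lower}

\subsubsection{Preliminaries}

Besides general algorithms we consider two restricted classes.

\begin{definition}
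An algorithm is \emph{oblivious} if it generates $y_1,\dots,y_K$, possibly at random, before the first
episode. Its policies may depend on the data in any way.
\end{definition}

This covers cycling through a fixed grid, as well as cycling through freshly drawn random grids.

\begin{definition}\label{def:band}
An algorithm is \emph{band-based} if before each episode $k$ it computes functions
$\bar c^{\,k}_y\colon\cX\to\R$ such that on every instance, with probability at least $1-\delta$, the
following hold for all $k$.
\begin{enumerate}
\item $\bar c^{\,k}_y(x)\ge c_y(x)$ for all $x$ and $y$.
\item $\Pi_k=\lambda\pib+(1-\lambda)\pi$ for some policy $\pi$ and $\lambda\in[0,1]$ with
$(1-\lambda)(V^\pi_{\bar c^{\,k}_y}-u_y)\le\lambda\zeta$ for all $y$.
\end{enumerate}
\end{definition}

This abstracts the cost pessimism of \cite{LZKKT,Bura,YLOL,SCMG}. The bands may be computed from all
the data by any method, and the locations may be chosen adaptively.

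\subsubsection{Lower Bounds on the Regret}

In both theorems, $A\ge3$, $K\ge SA$, $\zeta\le H/2$ and $\delta\le1/10$. The constant $c>0$ depends
only on $m$ and $\alpha$. The bounds hold even if the dynamics are revealed to the learner.

\begin{theorem}\label{thm:lower}
Every $\delta$-safe algorithm has, on some instance,
\[
\Reg_K\ge c\,\min\Big\{HK,\ \frac{H^2}{\zeta}\big(\sqrt{SAK}+K^{1-\beta}\big)\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:restricted}
A $\delta$-safe algorithm has, on some instance,
\[
\Reg_K\ge c\,\min\Big\{HK,\ \frac{H^2}{\zeta}\,D^{\beta}K^{1-\beta}\Big\},
\]
where \textup{(a)} $D=SA$ if the algorithm is oblivious, and \textup{(b)} $D=S$ if it is band-based.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and \ref{thm:restricted}]
See Appendix~\ref{app:lower}.
\end{proof}

The hard instances hide a small bump in the costs. A learner that cannot exclude the bump must leave
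a margin for it, and the margin costs reward. A general learner has to exclude one bump per cell of
$Y$. A band-based learner has to exclude one per cell and state. An oblivious learner has to solve a
bandit problem in each state from the few readings that fall in the relevant cell.

\begin{remark}
The term $K^{1-\beta}$ in Theorem~\ref{thm:lower} is paid on one fixed instance whose costs are
constant in $y$. So an algorithm that is safe for all $\alpha$-H\"older costs cannot guarantee a better
rate on smoother costs.
\end{remark}

\subsection{Theoretical Analysis of SI-TPO}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$. With an $(n,\Gamma,\rho)$-scheme, SI-TPO is $\delta$-safe and satisfies
\[
\Reg_K\le C\,\frac{H^2}{\zeta}\Big(\Gamma^2\Lambda^3H\sqrt{(HSA+n)K}+\Lambda\rho K\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:holder}
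With a suitable scheme, SI-TPO is $\delta$-safe and satisfies
\[
\Reg_K\le C_{m,\alpha}\Lambda^3\,\frac{H^2}{\zeta}\Big(H^{3/2}\sqrt{SAK}+H^{2\beta}K^{1-\beta}\Big).
\]
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:holder}]
See Appendix~\ref{app:upper}.
\end{proof}

We outline the argument, ignoring $H$ and logarithms. The update is an inexact mirror descent step on
a fixed penalized objective (Lemma~\ref{lem:step}). Comparing with $\pi^*$ shows that the iterates are
nearly optimal on average. Comparing with an earlier iterate, itself nearly optimal, shows that
iterates $\tau$ steps apart are at squared Hellinger distance about $\tau/T$ (Lemma~\ref{lem:slow}).
Hence $\tau$ queries estimate the difference of their costs at every grid point with variance
$n(\tau/T)/\tau=n/T$, whatever $\tau$ is. Each block length uses at most $T$ queries, and there are
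$\log_2T$ lengths. The optimization error and the evaluation error depend on each other, and
Lemma~\ref{lem:close} solves the resulting inequality.

\begin{remark}\label{rem:gap}
Running $\pib$ has regret at most $HK$. So Theorem~\ref{thm:lower} is tight up to $\Lambda^3$, a
factor $H^{3/2}$ in its first term, and a factor $H^{2\beta}\le H$ in its second term. We do not
determine the exact dependence on $H$, and we do not claim that Theorem~\ref{thm:restricted} is tight.
\end{remark}

\begin{remark}
The proofs also apply to a finite set $Y$ of $n$ unrelated constraints, one of which is observed per
episode. Take $\Gamma=1$ and $\rho=0$, and use indicators of points as bumps in
Appendix~\ref{app:lower}. The minimax rate is then $\sqrt{(SA+n)K}/\zeta$, while oblivious and
band-based algorithms need $\sqrt{SAnK}/\zeta$ and $\sqrt{SnK}/\zeta$. For fixed $H$ and $\zeta$,
SI-TPO therefore has small average regret long before it has measured most of the costs even once.
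\end{remark}

\begin{remark}\label{rem:discount}
Consider a $\gamma$-discounted SICMDP with restarts and $\zeta\ge2/K$. Truncate at
$H=\lceil(1-\gamma)^{-1}\log(K/(1-\gamma))\rceil$, multiply rewards, costs and readings at step $h$ by
$\gamma^{h-1}$, and lower the thresholds by $1/K$. The discarded tail is at most $1/K$. So feasibility
transfers to the discounted problem, the baseline keeps slack $\zeta/2$, and by \eqref{eq:slater} the
optimal value drops by $O(H/(\zeta K))$. The upper bounds thus hold with
$H=\widetilde O((1-\gamma)^{-1})$, using non-stationary policies.
\end{remark}

\section{Conclusion}

When the costs of an SICMDP are measured one location at a time, the continuum of constraints raises
the regret of safe learning from order $\sqrt K$ to order $K^{1-\beta}$. This term can be made
independent of the numbers of states and actions. Doing so requires adaptive measurement locations,
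and certificates that are not assembled from bands for individual pairs. The exact dependence on the
horizon remains open, as does the optimal rate for costs that are concave in $y$.

\appendix

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\paragraph{The instances.}
Put $\sigma=\zeta/H\le1/2$. The initial state is uniform and the state never changes. Action $0$ is
\emph{idle}: it has reward $0$ and cost $1/2-\sigma$ at every location, and this cost is read without
noise. Actions $1,\dots,A-1$ are \emph{active}: they have reward $1$ and costs in $[1/2,3/4]$. All
thresholds equal $H/2$. The baseline always idles, so it has slack $\zeta$. If $\idle(\Pi)$ is the
expected number of idle steps, then
\begin{equation}\label{eq:idle}
V^\Pi_{c_y}-u_y=\sum_{x\text{ active}}q^\Pi(x)\big(c_y(x)-\tfrac12\big)-\sigma\,\idle(\Pi).
\end{equation}
We compute the regret only on instances in which every $(h,s)$ has an active action of constant cost
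$1/2$. On those, $V_r^*=H$ and $\Reg_K=\E\sum_k\idle(\Pi_k)$.

Partition $Y$ into $n=L^m$ cubes of side $1/L$, called cells. Fix a smooth function with values in
$[0,1]$ that is supported in the interior of the unit cube and equals $1$ at its centre. Let $\psi_j$
be its rescaling to cell $j$, whose centre we call $\bar y_j$. By scaling, there is
$c_0=c_0(m,\alpha)\in(0,1/25]$ such that $1/2+\epsilon\psi_j$ satisfies Assumption~\ref{as:smooth}
whenever $0\le\epsilon\le c_0L^{-\alpha}$.

Let $K_j$ count the episodes whose location lies in cell $j$. The initial state is drawn after the
location is chosen. So the expected number of these episodes that take place in a given state is
$\E K_j/S$.

\begin{lemma}\label{lem:lower}
Suppose $0<\epsilon\le\min\{\sigma,c_0L^{-\alpha}\}$ and $K\epsilon^2\le c_0^2Dn$. A $\delta$-safe
algorithm has $\Reg_K\ge HK\epsilon/(7\sigma)$ on some instance in each of the following cases:
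\begin{enumerate}
\item[(i)] $D=1$;
\item[(ii)] $D=S$, and the algorithm is band-based;
\item[(iii)] $D=SA$, and either the algorithm is oblivious or $L=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii), all active pairs in a given state have the same cost. One Bernoulli variable with
that mean is drawn per episode and is reported at every active step. Let $\cM_0$ be the instance in
which all active costs equal $1/2$. Fix $j$ with $\E_0K_j\le K/n$.

(i) Let $\cM_1$ have all active costs equal to $1/2+\epsilon\psi_j$. By Lemma~\ref{lem:change}, the
laws of the interaction under $\cM_0$ and $\cM_1$ are within $\sqrt3c_0<0.1$ in total variation. By
\eqref{eq:idle} at $\bar y_j$, a policy that is feasible in $\cM_1$ satisfies
$\epsilon(H-\idle(\Pi))\le\sigma\,\idle(\Pi)$. Since $\epsilon\le\sigma$, this gives
$\idle(\Pi)\ge H\epsilon/(2\sigma)$. This inequality holds for all the $\Pi_k$ with probability at
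least $0.9$ under $\cM_1$, hence at least $0.8$ under $\cM_0$. The regret on $\cM_0$ is therefore at
least $0.4HK\epsilon/\sigma$.

(ii) For a state $s$, obtain $\cM^s$ from $\cM_0$ by adding $\epsilon\psi_j$ to the active costs in
state $s$ only. Let $E_s$ be the event that $\bar c^{\,k}_{\bar y_j}(x)\ge1/2+\epsilon$ for all $k$ and
all active pairs $x$ in state $s$. It has probability at least $0.9$ under $\cM^s$. Under $\cM_0$, the
expected number of episodes in state $s$ and cell $j$ is at most $K/(nS)$. So Lemma~\ref{lem:change}
gives $\PP_0(E_s)\ge0.8$.

Let $F$ be the event of Definition~\ref{def:band} for $\cM_0$, so that $\PP_0(E_s\cap F)\ge0.7$. On
$F$, the bands are at least $1/2-\sigma$ on idle pairs and at least $1/2$ on active pairs. Also
$\idle(\Pi_k)=\lambda H+(1-\lambda)\idle(\pi)$. The second condition of Definition~\ref{def:band}
therefore gives
\[
\sigma\,\idle(\Pi_k)\ge\sum_{x\text{ active}}q^{\Pi_k}(x)\big(\bar c^{\,k}_{\bar y_j}(x)-\tfrac12\big)
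\ge\epsilon\Big(\frac HS\sum_s\one_{E_s}-\idle(\Pi_k)\Big).
\]
Thus $\idle(\Pi_k)\ge\frac{H\epsilon}{2\sigma S}\sum_s\one_{E_s\cap F}$, and the regret on $\cM_0$ is at
least $0.35HK\epsilon/\sigma$.

(iii) Now let the readings at active steps be independent Bernoulli variables. Under either
hypothesis, the law of $(K_j)_j$ does not depend on the costs. Fix $j$ with $\E K_j\le K/n$. For
$\theta\colon[H]\times[S]\to[A-1]$, let $\cM_\theta$ have the active costs
\[
c_y(h,s,a)=\tfrac12+\epsilon\psi_j(y)\one\{a\ne\theta(h,s)\}.
\]
Put $f(h,s,a)=\frac SK\sum_kq^{\Pi_k}(h,s,a)$. These numbers are nonnegative and sum to $1$ over $a$.

Fix $(h,s)$ and all the other values of $\theta$. Let $\E_a$ refer to $\theta(h,s)=a$. Let $\E_-$ refer
to the instance in which every active action at $(h,s)$ carries the bump. Let $K_{j,a}$ count the
episodes that visit $(h,s,a)$ with location in cell $j$, so that $\sum_a\E_-K_{j,a}\le K/(nS)$. By
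Lemma~\ref{lem:change}, $\E_af(h,s,a)\le\E_-f(h,s,a)+(3\epsilon^2\E_-K_{j,a})^{1/2}$. Averaging over
$a$ and using Jensen's inequality,
\[
\frac1{A-1}\sum_{a=1}^{A-1}\E_af(h,s,a)\le\frac1{A-1}+\sqrt{\frac{3\epsilon^2K}{nS(A-1)}}
\le\frac12+\sqrt{4.5}\,c_0\le0.6 .
\]
Let $C_k=\sum_{h,s}q^{\Pi_k}(h,s,\theta(h,s))\in[0,H]$. Summing over $(h,s)$ and averaging over
$\theta$, we find a $\theta$ with $\E_\theta\sum_k(H-C_k)\ge0.4HK$. By \eqref{eq:idle} at $\bar y_j$,
feasibility of $\Pi_k$ implies $\epsilon(H-C_k-\idle(\Pi_k))\le\sigma\,\idle(\Pi_k)$, and hence
$\idle(\Pi_k)\ge\epsilon(H-C_k)/(2\sigma)$. Safety fails with probability at most $0.1$. So the regret
on $\cM_\theta$ is at least $0.15HK\epsilon/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and \ref{thm:restricted}]
For $D\in\{1,S,SA\}$, take $L=\lceil(K/D)^{1/(2\alpha+m)}\rceil$ and
$\epsilon=\min\{\sigma,c_0L^{-\alpha}\}$. Then $K\epsilon^2\le c_0^2DL^m$. Since $K\ge D$, we also have
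$L^{-\alpha}\ge2^{-\alpha}(D/K)^\beta$. Lemma~\ref{lem:lower} now gives Theorem~\ref{thm:restricted}
and the term $K^{1-\beta}$ of Theorem~\ref{thm:lower}. Case (iii) with $L=1$ and
$\epsilon=\min\{\sigma,c_0\sqrt{SA/K}\}$ gives the term $\sqrt{SAK}$. The larger of these two bounds is
at least half their sum.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}

If $K<N+n$, the algorithm runs $\pib$, and Theorem~\ref{thm:upper} follows from $\Reg_K\le HK$. So
assume $K\ge N+n$. Then $H,N,n,G\le K$ and $T\le2K$. Each of $\log A$, $\log_2T$ and
$\E B_t=\sum_{i\le G}1/i$ is at most $\Lambda$. The symbol $\lesssim$ hides absolute constants.

We analyze the run in which all $T$ iterations are completed. It has at least $K$ episodes and each
contributes nonnegative regret, so this suffices. Let $\cF_t$ contain everything that happens before
$B_t$ is drawn. Since $0\le\widehat U_t\le HB_t$, one update changes each $\log\pi(a|h,s)$ by at most
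$\eta HB_t$. Therefore
\begin{equation}\label{eq:ratio}
\big|\log\big(\pi_t(\xi)/\pi_i(\xi)\big)\big|\le\eta H^2B_{i:t}\qquad\text{for all $\xi$ and $i\le t$}.
\end{equation}
The probability of $\xi$ under a Markov policy $\pi$ is $\pi(\xi)$ times a factor that does not depend
on $\pi$. So \eqref{eq:ratio} also bounds the ratios of trajectory probabilities and of visit
probabilities.

\begin{lemma}\label{lem:good}
Let $\cG_t\in\cF_t$ be the event that
\begin{enumerate}
\item[(a)] $|\widehat V_t(y)-V^{\pi_t}_{c_y}|\le e_t$ for all $y$, and
\item[(b)] $w_t(x)\le\big(1-\frac1{Gq^{\pi_t}(x)}\big)_+$ and $q^{\pi_t}(x)(1-w_t(x))\le45/G$ for all $x$.
\end{enumerate}
Then $\PP(\bigcap_{t<T}\cG_t)\ge1-\delta/K^7$.
\end{lemma}

\begin{proof}
(a) Condition on the history just before the queries of a block $I$. Let $v_I$ be the conditional
mean of $\omega(\xi)^2$. Suppose $I$ has parent $J$, and let $p$ and $p'$ be the trajectory laws of
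$\pi_I$ and $\pi_J$. The queries have law $(p+p')/2$, and $\omega=2(p-p')/(p+p')$. Hence
$\hat d_{I,j}$ has mean $V^{\pi_I}_{c_{\bar y_j}}-V^{\pi_J}_{c_{\bar y_j}}$. Both anchors have indices
in $[\min J^-,\min I)$, so \eqref{eq:ratio} gives
$|\omega|=2\tanh(\frac12|\log(p/p')|)\le\bar\omega_I$. For a root, the mean is
$V^{\pi_I}_{c_{\bar y_j}}$ and $|\omega|=\bar\omega_I$.

In both cases $\hat d_{I,j}$ is an average of $|I|$ i.i.d.\ terms with absolute value at most
$nH\bar\omega_I$ and second moment at most $nH^2v_I$. Apply Lemma~\ref{lem:bern} to each coordinate and
Lemma~\ref{lem:mult} to $\omega^2/\bar\omega_I^2$. Except with probability $(2n+1)e^{-\Lambda/2}$, we
have $v_I\le2\hat v_I+\Lambda\bar\omega_I^2/|I|$, and every coordinate has error at most
\[
H\sqrt{\frac{2n\Lambda v_I}{|I|}}+\frac{4Hn\Lambda\bar\omega_I}{3|I|}\le\rad_I .
\]
There are fewer than $2T$ blocks. For $t\ge1$, the blocks containing $t$ form a chain from $\{t\}$ up
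to a root, and the anchor of $\{t\}$ is $\pi_{t-1}$. The means therefore telescope, and
\[
|\widehat V_t(y)-V^{\pi_{t-1}}_{c_y}|\le\Gamma\sum_{I\ni t}\rad_I+H\rho .
\]
By \eqref{eq:ratio}, the trajectory laws of $\pi_{t-1}$ and $\pi_t$ are within $\eta H^2B_{t-1}$ in
total variation. This accounts for the last term of $e_t$ in \eqref{eq:est}. The case $t=0$ is trivial.

(b) Number the learning trajectories consecutively. For a pair $x$, let $X_i$ indicate that the $i$th
one contains $x$, with $X_i=0$ after the run ends. Apply Lemma~\ref{lem:mult} for every $x$ to every
window $(b,b+M]$ with $0\le b<TG$. The total failure probability is at most $2NTGe^{-\Lambda/2}$.

Iteration $t$ uses the window with $b=B_{0:t}$. Every trajectory in it comes from some $\pi_i$ with
$B_{i:t}\le M+G\le2M$. By \eqref{eq:ratio}, its conditional probability of containing $x$ is within a
factor $e<3$ of $q:=q^{\pi_t}(x)$. With $\tilde q=\tilde q_t(x)$, we obtain
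\[
\tilde q\le6q+1/G,\qquad q\le6\tilde q+3/G .
\]
If $w_t(x)>0$, then $1/G<\tilde q/7$, so $q\ge\tilde q/7$ and $w_t(x)\le1-1/(Gq)$. In all cases,
$q(1-w_t(x))\le(6\tilde q+3/G)\min\{1,7/(G\tilde q)\}\le45/G$.

The failure probabilities in (a) and (b) add up to at most $16K^3e^{-\Lambda/2}\le\delta/K^7$.
\end{proof}

Define the penalized gap $\Delta(\pi)=\kappa(V_r^*-V_r^\pi)+\frac12g(\pi)_+$. It satisfies
$\Delta(\pi^*)=0$ and $\Delta\le H$.

\begin{lemma}\label{lem:penalty}
Every policy satisfies $g(\pi)_+\le4\Delta(\pi)$ and $\kappa(V_r^*-V_r^\pi)_+\le\Delta(\pi)$.
\end{lemma}

\begin{proof}
The mixture $(\zeta\pi+g(\pi)_+\pib)/(\zeta+g(\pi)_+)$ is feasible, so
\begin{equation}\label{eq:slater}
V_r^*\ge V_r^\pi-Hg(\pi)_+/\zeta .
\end{equation}
Thus $\Delta(\pi)\ge g(\pi)_+/4\ge0$. Also $\Delta(\pi)\ge\kappa(V_r^*-V_r^\pi)$ by definition.
\end{proof}

Put
\[
\Delta_t=\Delta(\pi_t),\qquad \err_t=e_t+45HN/G+2H^2\one_{\cG_t^c}.
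\]
For Markov policies, let
$\mathrm{KL}(\pi\|\pi')=\sum_xq^\pi(x)\log\frac{\pi(a|h,s)}{\pi'(a|h,s)}$. This is the
Kullback--Leibler divergence between their trajectory laws.

\begin{lemma}\label{lem:step}
For every $\cF_t$-measurable Markov policy $\pi$,
\[
\E[\mathrm{KL}(\pi\|\pi_{t+1})\mid\cF_t]\le\mathrm{KL}(\pi\|\pi_t)+\eta\big(\Delta(\pi)-\Delta_t+\err_t\big).
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\cF_t$. Define damped value functions by $W_{H+1}=0$ and
\[
U(x)=\ell_t(x)+\sum_{s'}P_h(s'|s,a)W_{h+1}(s'),\qquad
W_h(s)=\sum_a\pi_t(a|h,s)\,w_t(x)\,U(x),
\]
where $x=(h,s,a)$. On a trajectory of $\pi_t$ that visits $x$, the return $R_h$ lies in $[0,H]$ and has
mean $U(x)$, by the Markov property and the unbiasedness of the readings.

View the batch as the first $B_t$ terms of an infinite i.i.d.\ sequence that is independent of $B_t$.
Let $\tau$ be the index of the first term containing $x$, so $\E\tau=1/q^{\pi_t}(x)$. The weight $i$ in
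$\widehat U_t$ cancels $\PP(B_t\ge i)=1/i$, and therefore
\begin{equation}\label{eq:first}
\E\widehat U_t(x)=\PP(\tau\le G)\,U(x)\le U(x).
\end{equation}
Using $R_h^2\le HR_h$, then $\eta H\le1/G$ and Jensen's inequality,
\begin{equation}\label{eq:second}
\E\big[\widehat U_t(x)-\eta\widehat U_t(x)^2\big]
\ge U(x)\sum_{i\le G}\PP(\tau=i)(1-\eta Hi)
\ge U(x)\Big(1-\frac1{Gq^{\pi_t}(x)}\Big)_+ .
\end{equation}
By \eqref{eq:update},
\begin{equation}\label{eq:drift}
\mathrm{KL}(\pi\|\pi_{t+1})-\mathrm{KL}(\pi\|\pi_t)=\sum_xq^\pi(x)\big(\eta\widehat U_t(x)+\log Z_t(h,s)\big).
\end{equation}
Since $Z_t\le1$, \eqref{eq:first} bounds the mean of \eqref{eq:drift} by $\eta H^2$. As
$\Delta(\pi)-\Delta_t\ge-H$, this proves the lemma outside $\cG_t$.

Now suppose $\cG_t$ holds. We have $\log Z\le Z-1$, and $e^{-b}\le1-b+b^2$ for $b\ge0$. Together with
\eqref{eq:second} and Lemma~\ref{lem:good}(b), these give $\E\log Z_t(h,s)\le-\eta W_h(s)$. So the mean
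of \eqref{eq:drift} is at most $\eta$ times
\[
\sum_xq^\pi(x)\big(U(x)-W_h(s)\big)=V^\pi_{\ell_t}-\overline W,
\]
where the sum telescopes over $h$ and $\overline W$ is the mean of $W_1$ under the initial
distribution. The same identity for $\pi_t$ reads
\[
V^{\pi_t}_{\ell_t}-\overline W=\sum_xq^{\pi_t}(x)(1-w_t(x))U(x)\le45HN/G .
\]
It remains to show that $V^\pi_{\ell_t}-V^{\pi_t}_{\ell_t}\le\Delta(\pi)-\Delta_t+e_t$. Write
$y=y^{(t)}$ and $\chi=\one\{\hat g_t>0\}$. Then $\chi(V^\pi_{c_y}-u_y)\le g(\pi)_+$. By
Lemma~\ref{lem:good}(a),
\[
\chi(V^{\pi_t}_{c_y}-u_y)\ge(\hat g_t)_+-e_t\ge g(\pi_t)_+-2e_t .
\]
Subtract these two inequalities, divide by $2$, and add $\kappa(V_r^{\pi_t}-V_r^\pi)$.
\end{proof}

For a set $I$ of iterations let $\cE(I)=\sum_{t\in I}\E(\Delta_t+\err_t)$, and let $\cE=\cE([0,T))$.
These are finite, because all the variables involved are bounded. The index of the anchor $\pi_I$ is
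drawn independently of $\pi_0,\dots,\pi_{\min I}$ and of $(\err_t)_{t\in I^-}$. We use this fact in the
next lemma and again in the proof of Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:slow}
For every block $I$ and every $t\in I$, we have
$\E\,\mathrm{KL}(\pi_I\|\pi_t)\le2\eta\,\cE(I^-\cup I)$. Consequently, for every $l$,
\[
\sum_{I\text{ not a root},\ |I|=2^l}\E\hat v_I\le128\,\eta\,\cE .
\]
\end{lemma}

\begin{proof}
Let $t_0=\min I$ and fix $i\in I^-$. Apply Lemma~\ref{lem:step} with $\pi=\pi_i$ at iterations
$i,\dots,t_0-1$, and drop the subtracted gaps, which are nonnegative. This gives
\[
\E\,\mathrm{KL}(\pi_i\|\pi_{t_0})\le\eta|I|\,\E\Delta_i+\eta\sum_{i'\in I^-}\E\,\err_{i'} .
\]
Averaging over $i$ yields $\E\,\mathrm{KL}(\pi_I\|\pi_{t_0})\le\eta\,\cE(I^-)$. Likewise
$|I|\,\E\Delta(\pi_I)\le\cE(I^-)$. The anchor is $\cF_{t_0}$-measurable, so Lemma~\ref{lem:step}
applies with $\pi=\pi_I$ at iterations $t_0,\dots,t-1$. These add at most
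$\eta\,\cE(I^-)+\eta\,\cE(I)$, which proves the first claim.

Let $I$ have parent $J$, and use the notation of the proof of Lemma~\ref{lem:good}. Then
\[
v_I=2\sum_\xi\frac{(p-p')^2}{p+p'}\le4\big\|\sqrt p-\sqrt{p'}\big\|_2^2
\le8\,\mathrm{KL}(\pi_I\|\pi_{t_0})+8\,\mathrm{KL}(\pi_J\|\pi_{t_0}).
\]
The last step uses the triangle inequality through the law of $\pi_{t_0}$, and the fact that
$\|\sqrt{p_1}-\sqrt{p_2}\|_2^2$ is at most the divergence of $p_1$ from $p_2$. Since $t_0\in I\subset J$
and $I^-\cup I\subset J^-\cup J$, the first claim gives $\E\hat v_I=\E v_I\le32\eta\,\cE(J^-\cup J)$.
Each iteration lies in at most two of the sets $J^-\cup J$ with $|J|=2^{l+1}$, and each $J$ has two
children.
\end{proof}

\begin{lemma}\label{lem:close}
With $Q=\sqrt{(N+n)K}$, we have $\cE\lesssim\Gamma^2\Lambda^2H^2Q+H\rho K$.
\end{lemma}

\begin{proof}
Sum Lemma~\ref{lem:step} over $t$ with $\pi=\pi^*$. Since $\mathrm{KL}(\pi^*\|\pi_0)\le H\log A$,
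\[
\cE\le H\Lambda/\eta+2\sum_t\E\,\err_t .
\]
A block $I$ enters $e_t$ for exactly $|I|$ values of $t$. Lemma~\ref{lem:good} gives
$\sum_t2H^2\PP(\cG_t^c)\le1$. Thus
\[
\sum_t\E\,\err_t\lesssim H+\frac{HNT}G+H\rho T+\eta H^3\Lambda T+\Gamma\sum_I|I|\,\E\,\rad_I .
\]
We bound the last sum. There is one root of each length, so the roots contribute
$\lesssim H\sqrt{n\Lambda T}+Hn\Lambda^2$. Any other block has $\min I-\min J^-\le3|I|$, and hence
$\E\bar\omega_I\le3\eta H^2\Lambda|I|$. The blocks of one length have total length at most $T$. By
Jensen's inequality, Cauchy--Schwarz and Lemma~\ref{lem:slow}, the non-root blocks of one length
contribute
\[
\lesssim H\sqrt{n\Lambda T\eta\,\cE}+\eta H^3n\Lambda^2T .
\]
There are at most $\Lambda$ lengths.

Since $Q\ge N+n\ge H$, we have $Q/H\le G\le2Q/H$. So $\eta$ is within a constant factor of
$1/(H\Lambda Q)$. Also $(N+n)T\le2Q^2$ and $n\le Q$. Substituting these in the bounds above,
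\[
\cE\lesssim\Gamma\Lambda^2H^2Q+H\rho K+\sqrt{\Gamma^2\Lambda^2HQ\cdot\cE}.
\]
The lemma follows, because $\cE\le b+\sqrt{b'\cE}$ implies $\cE\le2b+b'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On $\cG_t$ we have $g(\pi_t)\le\bar g_t$. Every episode runs one of the mixtures \eqref{eq:mix}, so
Lemma~\ref{lem:good} shows that SI-TPO is $\delta$-safe.

On $\cG_t$ we also have $\bar g_t\le g(\pi_t)_++2e_t$, and $\bar g_t\le H$ always. By
Lemma~\ref{lem:penalty}, $\bar g_t\le4\Delta_t+2\,\err_t$ in all cases. Put
$\lambda=\bar g_t/(\zeta+\bar g_t)$. A query to $\pi_t$ lasts $1/(1-\lambda)$ episodes on average, and
each of them has regret at most $(1-\lambda)(V_r^*-V_r^{\pi_t})_++\lambda H$. Given the past, the
expected regret of the query is therefore at most
\begin{equation}\label{eq:query}
(V_r^*-V_r^{\pi_t})_++\frac{H\bar g_t}\zeta\le\frac{8H}\zeta(\Delta_t+\err_t).
\end{equation}
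There are three kinds of queries.
\begin{itemize}
\item The $M$ initial queries cost at most $2MH^2/\zeta\lesssim\Lambda HQ/\zeta$, by the left side of
\eqref{eq:query}.
\item The update queries cost at most $8H\Lambda\cE/\zeta$, since $B_t$ is independent of $\cF_t$.
\item An anchor $\pi_I$ is queried only by $I$ and its children, so at most $2|I|$ times. Its index is
uniform on $I^-$, so these queries cost at most $16H\cE(I^-)/\zeta$. The sum over all blocks is at most
$16H\Lambda\cE/\zeta$.
\end{itemize}
Lemma~\ref{lem:close} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Use Lemma~\ref{lem:interp} with $L=\lceil(K/H^2)^{1/(2\alpha+m)}\rceil$. Up to constants depending on
$m$ and $\alpha$, we have $\rho\le(H^2/K)^\beta$ and $n\le1+(K/H^2)^{1-2\beta}$. Hence both $\rho K$ and
$H\sqrt{nK}$ are at most a constant times $H\sqrt K+H^{2\beta}K^{1-\beta}$.
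\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Bernstein's inequality \cite{BLM}]\label{lem:bern}
Let $X_1,\dots,X_k$ be i.i.d.\ with $|X_i|\le b$ and $\E X_i^2\le v$. With probability at least
$1-2e^{-\Lambda}$, their average is within $\sqrt{2v\Lambda/k}+4b\Lambda/(3k)$ of its mean.
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $X_1,\dots,X_k\in[0,1]$ be adapted to a filtration, with conditional means $p_i$. Each of the
inequalities $\sum X_i\le2\sum p_i+\Lambda$ and $\sum p_i\le2\sum X_i+\Lambda$ fails with probability at
most $e^{-\Lambda/2}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^X\le1+2X$ and $e^{-X}\le1-X/2$. So $\exp\sum(X_i-2p_i)$ and
$\exp\sum(p_i/2-X_i)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
Suppose two instances differ only in the means of some Bernoulli draws. Suppose these means lie in
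$[1/2,3/4]$ and differ by at most $\epsilon$. If the expected number of affected draws under the first
instance is at most $b$, then the laws of the whole interaction, including the learner's random
choices, are within $\sqrt{3\epsilon^2b}$ in total variation.
\end{lemma}

\begin{proof}
The divergence between Bernoulli laws with such means $p,p'$ is at most
$(p-p')^2/(p'(1-p'))\le6\epsilon^2$. By the chain rule, the divergence between the two interactions is
at most $6\epsilon^2b$. Apply Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:interp}
For every integer $L\ge1$ there is a scheme, valid for all costs satisfying
Assumption~\ref{as:smooth}, with $n\le CL^m$, $\Gamma\le C$ and $\rho\le CL^{-\alpha}$. Here $C$ depends
only on $m$ and $\alpha$.
\end{lemma}

\begin{proof}
Split $Y$ into $L^m$ equal cubes. On each, use tensor-product Lagrange interpolation of degree
$\lceil\alpha\rceil$ at equally spaced nodes that include the vertices. The interpolants agree on
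shared faces, so the basis functions $\phi_j$ are continuous. By scaling,
$\Gamma=\max_y\sum_j|\phi_j(y)|$ does not depend on $L$. On each cube, $c_y(x)$ is within
$O(L^{-\alpha})$ of a Taylor polynomial of degree $\lceil\alpha\rceil-1$, which the interpolation
reproduces. The error is therefore at most $(1+\Gamma)\,O(L^{-\alpha})$.
\end{proof}

\end{document}
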